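# On the Undecidability of the Smallest Dimension of Consistent Convex Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Discrete prediction problems are usually solved by minimizing a convex surrogate loss. The smallest number of real outputs with which this can be done consistently is the convex calibration dimension of the target loss. Upper and lower bounds on this quantity are known, but determining it for a general loss matrix has remained open. Can it be computed from the matrix? When a low-dimensional consistent surrogate exists, how slowly may its excess risk transfer to the target? We prove that the convex calibration dimension is not computable: no algorithm decides whether an integer loss matrix with 16 labels has a consistent convex surrogate of dimension 13. The proof turns a system of Diophantine equations into a loss that has such a surrogate exactly when the system is solvable. Two consequences follow. (1) No sound method with checkable proofs establishes all true lower bounds on the dimension. (2) For bounded surrogates, reducing the dimension from 15 to 13 can preserve consistency while worsening the excess risk bound by more than any computable function of the size of the matrix.

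## I. Introduction

Classification, ranking and structured prediction are specified by a loss matrix, which gives the cost of each prediction on each label. Since the resulting empirical risk is hard to minimize, one usually learns an $\mathbb R^d$-valued function under a convex surrogate loss and then decodes its output. This procedure is consistent when the surrogate is *calibrated* for the loss matrix [1]–[3].

The dimension $d$ is the number of real functions to be learned, so one would like it to be small. With $n$ labels, $d=n-1$ always suffices, and some losses need far fewer outputs [3], [4]. Ramaswamy and Agarwal [3] named the smallest possible value the *convex calibration dimension*. They bounded it from both sides and left its determination for general loss matrices open. Later work has treated dimension one [5], given further lower bounds [6], and studied particular losses [7], [8]. To our knowledge, it has not been known whether any effective characterization exists.

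In this paper, we show that none does. For every fixed $d\ge13$ and $n\ge d+3$, it is undecidable whether an integer loss matrix with $n$ labels has convex calibration dimension at most $d$ (Theorem 1).

The reason is global. The known lower bounds examine one label distribution at a time. The gradients of a surrogate must also fit together as the distribution varies, and we construct losses for which this amounts to embedding a prescribed vector bundle in a trivial one. Characteristic classes then express the existence of a surrogate as a system of integer equations. Most of the work lies in the converse direction, where a bundle embedding must be turned into an exactly calibrated convex loss without adding a single dimension.

We apply the result to lower-bound methods and to rates of convergence. Every sound and checkable method for proving lower bounds fails on infinitely many matrices (Theorem 2). Moreover, the best excess risk bound in dimension $d$ admits no computable estimate, even among losses known to have a square-root bound in that dimension (Theorem 3).

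**Advantages and Limitations.** The result covers all convex surrogates and all decoding rules. It assumes neither differentiability nor the existence of minimizers, and both the number of labels and the dimension are fixed. On the other hand, our losses are artificial and have very many possible predictions. We do not settle the cases $2\le d\le12$ or $d=n-2$, and we do not exclude computing the dimension up to an additive error of one.

**Organization.** Section II gives definitions, earlier work and the classical results that we use. Section III constructs the loss and proves the main theorem. Section IV contains the two applications, and Section V concludes.

## II. Preliminaries

We fix notation in Section II-A, discuss calibration in Section II-B, and review earlier results in Section II-C.

### A. Notation

The labels are $1,\dots,n$, and $\Delta$ is the set of distributions on them. A *target loss* assigns a vector $\ell(r)\in\mathbb R_+^n$ to each of finitely many predictions $r$, called *reports*. A *convex surrogate of dimension $d$* consists of a convex set $\mathcal C\subseteq\mathbb R^d$, convex functions $L_1,\dots,L_n:\mathcal C\to\mathbb R_+$, and a link $\psi$ from $\mathcal C$ to the reports. We write $\ell(r;p)$ and $L(u;p)$ for the expected losses under $p\in\Delta$. The conditional excess risks, or *regrets*, are

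$$R_\ell(r,p)=\ell(r;p)-\min_{r'}\ell(r';p),\qquad R_L(u,p)=L(u;p)-\inf_{u'}L(u';p).$$

We identify $\Delta$ affinely with a fixed simplex in $\mathbb R^{n-1}$ with rational vertices. We choose it so that its interior contains the closed ball $\Delta_0$ of radius $2$ about the origin. Fix an integer $A$ with $|p|\le A$ on $\Delta$, and put $\Omega=[-A-2,A+2]$. Here $|\cdot|$ is the Euclidean norm, and matrices carry the operator norm.

In these coordinates a target loss is a finite family of affine functions on $\Delta$, which we call a *task*. A task with rational coefficients becomes a nonnegative integer matrix after adding a constant and multiplying by a positive integer. This only rescales the regrets.

### B. Calibration and the Convex Calibration Dimension

**Definition 1** ([3]). A surrogate is *calibrated* for $\ell$ if, for every $p\in\Delta$,

$$\inf\{R_L(u,p):R_\ell(\psi(u),p)>0\}>0 .$$

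The *convex calibration dimension* $\operatorname{CCdim}(\ell)$ is the smallest dimension of a calibrated convex surrogate.

Our lower bound needs only the following weaker property.

**Definition 2.** A surrogate is *$(\zeta,\delta)$-calibrated* if $R_L(u,p)\le\delta$ implies $R_\ell(\psi(u),p)\le\zeta$ for all $u\in\mathcal C$ and $p\in\Delta_0$.

**Lemma 1.** *For every $\zeta>0$, a calibrated surrogate is $(\zeta,\delta)$-calibrated for some $\delta>0$.*

*Proof.* Otherwise there are $u_k$ and $p_k\to p$ in $\Delta_0$ with $R_L(u_k,p_k)\to0$ and $R_\ell(\psi(u_k),p_k)>\zeta$. Every label has positive probability under $p$, so the ratios of the label probabilities under $p_k$ and $p$ tend to one. As $L\ge0$, it follows that $R_L(u_k,p)\to0$. Hence $\psi(u_k)$ is eventually optimal at $p$. Its regret at $p_k$ then tends to zero, a contradiction. ∎

### C. Earlier Bounds and Tools

Ramaswamy and Agarwal [3] bounded $\operatorname{CCdim}$ above by the affine dimension of the loss vectors, and below through the feasible subspaces of the regions on which reports are optimal. Finocchiaro, Frongillo and Waggoner [6] obtained lower bounds from the flats of distributions that share a surrogate minimizer. Our Lemma 3 makes such flats vary continuously with the distribution. The same authors characterized embeddability by polyhedral surrogates, with an explicit criterion in dimension one [5]. Khurana et al. [9] gave calibration conditions for differentiable surrogates, and our Lemma 4 is a quantitative condition of a similar kind.

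The topological part of our proof adapts two known ideas. Čadek et al. [10] encoded quadratic equations in the attaching maps of a complex. Manin and Weinberger [11] used the identity between a Pontryagin class and the square of an Euler class to prove that immersibility of manifolds is undecidable.

We use the following classical results. Cohomology has integer coefficients.

**Fact 1** ([12]). No algorithm decides whether a finite system of integer polynomial equations of degree at most two has an integer solution. (Higher degrees reduce to two by introducing unknowns for products.) We call such a system a *quadratic system*.

**Fact 2** ([13]). The first-order theory of the real ordered field is decidable.

**Fact 3** ([14]; [15, Theorem 2C.5]). Given symmetric integer matrices $A_0,\dots,A_t$ of size $k+1$, there is a finite simplicial complex of dimension four with $H^2\cong\mathbb Z^{k+1}$, $H^4\cong\mathbb Z^{t+1}$, and cup product $y\smile y'=(y^\top A_iy')_{i=0}^t$.

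**Fact 4** ([16]). On a finite complex of dimension at most four, every class in $H^2$ with square zero is the pullback of a generator of $H^2(S^2)$ under a continuous map.

**Fact 5** ([17]). Oriented plane bundles over a finite complex, equivalently complex line bundles, are classified by their Euler classes $e\in H^2$. They satisfy $w_2=e\bmod2$ and $p_1=e^2$. Total Stiefel–Whitney classes multiply under direct sums, and total Pontryagin classes do so modulo 2-torsion.

## III. From Diophantine Equations to the Convex Calibration Dimension

Throughout, $d\ge13$ and $n\ge d+3$ are fixed. We put

$$m=d-4\ge9,\qquad q=n-1-m\ge6,$$

and write $p=(x,z)\in\mathbb R^m\times\mathbb R^q$. A vector bundle *embeds in $\mathbb R^k$* if there is a continuous family of injective linear maps from its fibers to $\mathbb R^k$.

### A. Intuition of the Reduction

Suppose that a plane $\xi_x\subset\mathbb R^q$ is attached to each point $x$ of a polyhedron $X\subset\mathbb R^m$. Our loss asks for a small brick containing $x$. It also asks for the position of $z$ relative to three hyperplanes whose normals nearly lie in $\xi_x$.

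The gradient of a calibrated surrogate must then respond to every change of $p$ in $\mathbb R^m\oplus\xi_x$. It therefore embeds this bundle in $\mathbb R^d$. The complement is a plane bundle, and the coordinates of its Euler class are integers that satisfy prescribed quadratic equations.

Conversely, an embedding of $\xi$ in $\mathbb R^4$ lets us estimate $x$ with $m$ outputs and the projection of $z$ onto $\xi_x$ with four more. Two corrections make this surrogate exactly calibrated. The first accounts for the normals lying slightly outside $\xi_x$. The second accounts for the dependence on $z$ of the decision boundaries between bricks. The embedding may oscillate arbitrarily fast, so both corrections must work for a loss that was fixed before the embedding was known.

### B. Plane Bundles from Quadratic Systems

**Lemma 2.** *From a quadratic system $E$ one can compute a polyhedron $X$ in the unit ball of $\mathbb R^m$, a rational $r_0>0$, and a continuous semialgebraic map $P$ from*

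$$X^+=\{\theta:\operatorname{dist}_\infty(\theta,X)\le r_0\}$$

*to the rank-two orthogonal projections of $\mathbb R^q$, such that the bundle $\xi_\theta=\operatorname{range}P(\theta)$ has the following properties.*

*(a) If $E$ is solvable, then $\xi$ embeds in $\mathbb R^4$ over $X^+$.*

*(b) If $\mathbb R^m\oplus\xi$ embeds in $\mathbb R^{m+4}$ over $X$, then $E$ is solvable.*

*Proof.* Let the unknowns be $y_2,\dots,y_k$. Homogenize each equation to degree two with a new unknown $y_1$, and multiply it by two. Add one more unknown $y_0$, which occurs in none of these forms. This gives forms $y^\top A_iy$, $1\le i\le t$, with symmetric integer matrices. Define also $y^\top A_0y=y_1^2-y_0^2$.

Take a complex $X$ as in Fact 3, and the complex line bundle $\xi$ with

$$e(\xi)=(2,0,\dots,0).$$

By cellular approximation, $\xi$ is the pullback of the tautological bundle under a map $X\to\mathbb{CP}^2$. Regard $\mathbb{CP}^2$ as a set of rank-two projections of $\mathbb R^6\subseteq\mathbb R^q$, and fix a semialgebraic triangulation of it with algebraic coefficients [18]. After subdividing $X$, we may take the map to be simplicial.

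Cohomology groups, cup products and induced maps are computable for simplicial complexes. We can therefore find a four-dimensional complex, a map and cohomology bases with these properties by exhaustive search. Realize $X$ in the unit ball of $\mathbb R^9\subseteq\mathbb R^m$ by placing its vertices at rational points of a moment curve. A polyhedron is a piecewise linear retract of a neighborhood, so a search using Fact 2 finds $r_0$ and a semialgebraic retraction $X^+\to X$. Let $P$ be the composition of the two maps.

(a) Given a solution, put

$$y^+=(1,1,y_2,\dots,y_k),\qquad y^-=(1,-1,-y_2,\dots,-y_k).$$

Both classes have square zero, and $y^++y^-=e(\xi)$.

For unit imaginary quaternions $a,a'$, consider the subspace $\{v\in\mathbb H:av=va'\}$. It is the fixed space of the traceless involution $v\mapsto-ava'$, so it is a plane, and left multiplication by $a$ orients it. These planes form a subbundle of $\mathbb H=\mathbb R^4$ over $S^2\times S^2$. Over either factor its unit circle bundle is the Hopf fibration. Its Euler class is thus the sum of suitably chosen generators of the two factors.

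By Fact 4, some map $X\to S^2\times S^2$ pulls these generators back to $y^+$ and $y^-$. The pulled-back subbundle of $\mathbb R^4$ is isomorphic to $\xi$ by Fact 5. The retraction extends the embedding to $X^+$.

(b) The orthogonal complement $\xi'$ of the image is a plane bundle, and $\xi\oplus\xi'$ is stably trivial. By Fact 5, $\xi'$ is orientable and $w_2(\xi')=w_2(\xi)=0$. Hence $e(\xi')=2y$ for an integer vector $y$. Since $H^4(X)$ has no torsion, we also have $e(\xi)^2+e(\xi')^2=0$. In coordinates,

$$y_1^2-y_0^2=1,\qquad y^\top A_iy=0\quad(1\le i\le t).$$

The first equation forces $y_1=\pm1$. Then $y_1(y_2,\dots,y_k)$ solves $E$. ∎

### C. The Target Loss

Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Put $\gamma(t)=t\beta(t)$, and let the integer $c_0\ge1$ bound $|\gamma|$, $|\gamma'|$ and $|\gamma''|$. Set

$$G=5^m,\qquad \sigma=\frac1{100G},\qquad \tau=\frac\sigma4 .$$

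Let $\varepsilon\in(0,\sigma/100)$ be a rational number that satisfies (6) below. All of these constants depend only on $n$ and $d$.

Given the output of Lemma 2, choose a rational $s>0$ such that $h=2^ms$ satisfies $h\le\min\{r_0/3,\,1/(4m)\}$ and

$$\|P(\theta)-P(\theta')\|\le\varepsilon\quad\text{for }\theta,\theta'\in X^+\text{ with }|\theta-\theta'|_\infty\le h. \tag{1}$$

Put $\kappa=s/100$ and $\omega=\kappa/(16c_0)$.

**Bricks.** We use a staggered tiling, as in Lebesgue's brick decomposition. It is indexed by a tree whose nodes at depth $l\le m$ are integer sequences $\nu=(i_1,\dots,i_l)$. For $l<m$, define

$$o(\nu)=\sum_{j\le l}2^{j-1}(i_j\bmod2),\qquad t_{\nu,i}=ih+o(\nu)s,\qquad I_{\nu,i}=[t_{\nu,i},t_{\nu,i+1}].$$

The children of $\nu$ are the sequences $(\nu,i)$ for which $I_{\nu,i}$ meets $[-A,A]$. We call $t_{\nu,i}$ a *wall* of $\nu$ if both $(\nu,i-1)$ and $(\nu,i)$ are children. All walls lie in $\mathcal W=s\mathbb Z\cap[-A,A]$.

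The bricks are $B_\emptyset=\mathbb R^0$ and $B_{(\nu,i)}=B_\nu\times I_{\nu,i}$. For $\nu$ at depth $l$, let $U_\nu\subseteq\Omega^l$ be the closed neighborhood of $B_\nu$ of radius $ls$ in the maximum norm. Note that $ms<h/2$.

Suppose that two distinct nodes of equal depth share a wall. They have the same $o(\cdot)$, so their entries have the same parities. At the first position where they differ, they differ by at least two. Therefore

$$\nu\ne\nu'\text{ have equal depth and share a wall}\ \Longrightarrow\ \operatorname{dist}_\infty(B_\nu,B_{\nu'})\ge h. \tag{2}$$

**Tasks at the leaves.** A leaf $\alpha$, that is, a node at depth $m$, is *active* if $\operatorname{dist}_\infty(B_\alpha,X)\le s$. Let $x_\alpha$ be the center of $B_\alpha$. For active $\alpha$, all points within maximum distance $h$ of $x_\alpha$ lie in the interior of $X^+$.

Two leaves are *neighbors* if their sets $U_\alpha$ meet. A leaf has at most $G$ neighbors, itself included, because their bricks have disjoint interiors and lie in a cube of side $5h$. Color the leaves with $1,\dots,G$ so that distinct neighbors receive different colors.

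Each active leaf $\alpha$ has its own set $J_\alpha$ of three indices. If its color is $c$, these indices receive the offsets $\tau_j=\tau^{3c-2},\tau^{3c-1},\tau^{3c}$. They also receive vectors $a_j\in\mathbb Q^q$ with two properties.

- **(A1)** The vectors $a_j$, $j\in J_\alpha$, are within $\varepsilon$ of three unit vectors in $\xi_{x_\alpha}$ that sum to zero.
- **(A2)** $|a_j\pm a_{j'}|\ge2\sigma$ for distinct indices that belong to equal or neighboring leaves.

Such vectors can be chosen one leaf at a time. Rotate an equilateral triple in $\xi_{x_\alpha}$. We want it to stay at distance at least $3\sigma$ from the at most $6G$ vectors $\pm a_{j'}$ already chosen at neighbors. Each of these excludes, for each member of the triple, an arc of angles of length less than $10\sigma$. As $180G\sigma<2\pi$, some angle remains. We then take rational approximations.

The task at an active leaf is

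$$T_\alpha=\Big\{\sum_{j\in J}\big(\tau_j-\langle a_j,z\rangle\big):J\subseteq J_\alpha\Big\}.$$

At an inactive leaf it is $T_\alpha=\{0\}$.

**Tasks at the other nodes.** Suppose that the tasks at depth $l+1$ are defined. Choose a rational $\lambda_l\in(0,1]$ such that $|\lambda_lf|\le\omega$ on $\Delta$ for all their reports $f$. For $\nu$ at depth $l$, let $\bar t_{\nu,i}$ be the midpoint of $I_{\nu,i}$, and define

$$g_{\nu,i}(p)=\frac{\bar t_{\nu,i}^{\,2}/2-\bar t_{\nu,i}\,x_{l+1}}{h},\qquad T_\nu=\{g_{\nu,i}+\lambda_lf:(\nu,i)\text{ a child of }\nu,\ f\in T_{(\nu,i)}\}.$$

Then

$$g_{\nu,i}-g_{\nu,i-1}=t_{\nu,i}-x_{l+1}. \tag{3}$$

Comparing a report with those of the same child and of an adjacent child gives

$$R_{T_\nu}(g_{\nu,i}+\lambda_lf,\,p)\ \ge\ \max\big\{\lambda_lR_{T_{(\nu,i)}}(f,p),\ \operatorname{dist}(x_{l+1},I_{\nu,i})-2\omega\big\}. \tag{4}$$

The target loss $\ell_E$ is the task $T_\emptyset$ at the root. We also put

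$$\zeta_0=\tfrac12\min\{s,\tau^{3G}\},\qquad \zeta_E=\zeta_0\prod_{l<m}\lambda_l .$$

The conditions imposed on the rational choices above are first-order conditions. By Fact 2, both $\ell_E$ and $\zeta_E$ are computable from $E$. When $\ell_E$ is rescaled to an integer matrix, $\zeta_E$ is rescaled with it.

### D. From Surrogates to Bundle Embeddings

**Lemma 3.** *If a convex surrogate of dimension at most $d$ is $(\zeta_E,\delta)$-calibrated for $\ell_E$ for some $\delta>0$, then $E$ is solvable.*

*Proof.* We first smooth the surrogate. Passing to the affine hull, assume that $\mathcal C$ has nonempty interior. For fixed $u$, the regret is continuous on $\Delta_0$. By convexity and compactness, there are finitely many interior points of $\mathcal C$ such that every $p\in\Delta_0$ has regret at most $\delta/4$ at one of them. Let $\mathcal C_0$ be their convex hull, and let $\Lambda$ be a Lipschitz constant of all the $L_y$ on $\mathcal C_0$. Define

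$$F_y(u)=\min_{u'\in\mathcal C_0}\{L_y(u')+\Lambda|u-u'|\}. \tag{5}$$

This function is convex and Lipschitz on the whole space, and it equals $L_y$ on $\mathcal C_0$. It also satisfies $F_y(u)\ge L_y(\bar u)$, where $\bar u$ is the point of $\mathcal C_0$ nearest to $u$, because $|u-u'|\ge|\bar u-u'|$.

Convolve $F_y$ with a narrow symmetric mollifier and add a small positive multiple of $|u|^2$. We obtain smooth strongly convex functions $H_y\ge F_y$ with $H_y\le L_y+\delta/2$ on $\mathcal C_0$. The minimizer $u(p)$ of $H(\cdot\,;p)$ is unique and continuous in $p$. If $u=u(p)$ with $p\in\Delta_0$, then

$$L(\bar u;p)\le H(u;p)\le\inf L(\cdot\,;p)+3\delta/4 .$$

Hence $\psi(\bar u)$ has target regret at most $\zeta_E$ at $p$.

For $x\in X$, let $\Gamma_x$ be the linear part of the affine map $p\mapsto\nabla H(u(x,0);p)$. It is continuous in $x$. By Lemma 2(b), it suffices to show that $\Gamma_x$ is injective on $\mathbb R^m\oplus\xi_x$.

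Suppose that a unit vector $(x',z')$ of this space lies in the kernel. The points $(x,0)$ and $(x+x',z')$ of $\Delta_0$ then have the same minimizer. Thus a single report has regret at most $\zeta_E$ at both. Let it correspond to the leaf $\alpha$ and to $f\in T_\alpha$.

Apply (4) along the path to $\alpha$. It shows that $f$ has regret at most $\zeta_0$ in $T_\alpha$ at both points. It also shows that $x$ and $x+x'$ are within maximum distance $\zeta_0+2\omega\le s$ of $B_\alpha$. Hence $\alpha$ is active and $|x'|\le2h\sqrt m\le1/2$, so that $|z'|>0.86$.

By (1) and (A1), some $j\in J_\alpha$ has $\langle a_j,z'\rangle\ge(0.86-\varepsilon)/2-\varepsilon>0.4$. If $f$ includes the term with index $j$, its regret at $z=0$ is at least $\tau_j>\zeta_0$. Otherwise its regret at $z=z'$ is at least $0.4-\tau>\zeta_0$. Both cases are impossible. ∎

### E. From Bundle Embeddings to Surrogates

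We build the surrogate from the leaves to the root. The coordinates that have not yet been turned into outputs are carried as a parameter $\theta$.

**Definition 3.** A *regular family of type $(l,k)$* is a function $M(\theta,v;p)$ that is smooth in $(\theta,v)\in\mathbb R^l\times\mathbb R^k$ and affine in $p$, and that satisfies the following on $\Omega^l\times\Omega^k\times\Delta$:

- **(R1)** the Hessian $\nabla_v^2M$ is positive definite;
- **(R2)** $\pm\partial_{v_j}M>0$ whenever $v_j=\pm(A+2)$.

**Definition 4.** An affine function $f$ is *$K$-readable* from $M$ at $(\theta,v)$ if there is a vector $c$ with $|c|\le K$ such that $f(p)-\langle c,\nabla_vM(\theta,v;p)\rangle$ does not depend on $p$. For a task $T$, let

$$S^T_\eta(\theta,v)=\{f\in T: f\text{ is optimal at some }p\in\Delta\text{ with }|\nabla_vM(\theta,v;p)|<\eta\}.$$

The family *resolves $T$ over $U\subseteq\Omega^l$* if there are $\eta,K>0$ such that, for all $(\theta,v)\in U\times\Omega^k$, the difference of any two members of $S^T_\eta(\theta,v)$ is $K$-readable at $(\theta,v)$.

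In words, the gradient determines the loss differences between all reports that are still plausible at $v$. This is enough for calibration.

**Lemma 4.** *If a regular family of type $(0,k)$ resolves $T$, then there are a link $\psi$ on $\Omega^k$ and a constant $S$ with $R_T(\psi(v),p)\le S\sqrt{R_M(v,p)}$ for all $v\in\Omega^k$ and $p\in\Delta$.*

*Proof.* Let $p_v$ minimize $|\nabla M(v;\cdot)|$ over $\Delta$, and let $\psi(v)=f$ be optimal at $p_v$. Let $f'$ be optimal at $p$. If $|\nabla M(v;p)|<\eta$, then $f$ and $f'$ both lie in $S^T_\eta(v)$, so

$$(f-f')(p)\le(f-f')(p)-(f-f')(p_v)\le2K|\nabla M(v;p)|.$$

Since target regrets are bounded, the same estimate holds for all $p$ with a larger constant.

By (R2), the minimizer $v(p)$ lies in the interior of $\Omega^k$, so the gradient vanishes there. Compactness and (R1) give constants $C,c>0$ with $|\nabla M(v;p)|\le C|v-v(p)|$ and $R_M(v,p)\ge c|v-v(p)|^2$. The claim follows. ∎

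The next lemma supplies the first correction described in Section III-A.

**Lemma 5.** *There are constants $\sigma_2\in(0,1)$ and $c_1$, depending only on $m$, with the following property. Let $\Pi\subset\mathbb R^q$ be a plane through the origin, and let $D_j(w)=\langle b_j,w\rangle-\tau_j$ on $\Pi$. Assume that the $b_j\in\Pi$ are unit vectors whose pairwise angles have sine at least $\sigma$, and that the $\tau_j$ are distinct members of $\{\tau,\dots,\tau^{3G}\}$. For any vectors $e_j\in\mathbb R^q$, there is a smooth map $C:\Pi\to\mathbb R^q$ such that*

$$\partial_{b_j}C(w)=e_j\quad\text{whenever }|D_j(w)|<\sigma_2 .$$

*Its first and second derivatives have norm at most $c_1\max_j|e_j|$, and it depends smoothly on $\Pi$, the $b_j$ and the $e_j$.*

*Proof.* Any three of the normals satisfy a relation $\sum k_jb_j=0$ with $\sigma\le|k_j|\le1$, whose coefficients are the pairwise determinants. For these three indices and every $w$,

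$$\Big|\sum k_jD_j(w)\Big|=\Big|\sum k_j\tau_j\Big|\ge(\sigma-2\tau)\max\tau_j\ge3\sigma_1,\qquad \sigma_1:=\sigma\tau^{3G}/6 .$$

Let $w_{jj'}$ be the crossing point of the lines $D_j=0$ and $D_{j'}=0$. It is at distance at least $\sigma_1$ from every other line, and hence from every other crossing point.

Let $E_{jj'}$ be the linear map on $\Pi$ that sends $b_j$ to $e_j$ and $b_{j'}$ to $e_{j'}$. Its norm is at most $2\max_j|e_j|/\sigma$. Put $\sigma_2=\sigma\sigma_1/32$ and define

$$C_0(w)=\sum_{j<j'}\beta\big(4|w-w_{jj'}|/\sigma_1\big)\,E_{jj'}(w-w_{jj'}),$$

$$V_j(w)=C_0\big(w-D_j(w)b_j\big)+D_j(w)e_j-C_0(w),\qquad C=C_0+\sum_j\beta(D_j/\sigma_2)V_j .$$

The strips $|D_j|\le2\sigma_2$ and $|D_{j'}|\le2\sigma_2$ overlap only within distance $4\sigma_2/\sigma=\sigma_1/8$ of $w_{jj'}$. On that disc $C_0(w)=E_{jj'}(w-w_{jj'})$, and projection onto either line maps the disc into itself. Hence $V_j=V_{j'}=0$ there.

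It follows that, on the strip $|D_j|<\sigma_2$,

$$C(w)=C_0\big(w-D_j(w)b_j\big)+D_j(w)e_j .$$

The derivative of this expression along $b_j$ is $e_j$. The bounds and the smooth dependence follow from the formulas, since there are at most $3G$ lines. ∎

We can now state the remaining requirement on $\varepsilon$:

$$7A(c_1+1)\varepsilon\le\sigma_2/2 . \tag{6}$$

**Lemma 6.** *If $E$ is solvable, then some regular family of type $(m,4)$ resolves $T_\alpha$ over $U_\alpha$ for every leaf $\alpha$.*

*Proof.* Lemma 2(a) and polar decomposition give a continuous family of rank-two partial isometries $\mathbb R^q\to\mathbb R^4$ with initial spaces $\xi_\theta$. Such partial isometries form a compact smooth manifold. By smooth approximation, there is a smooth family $Q(\theta)$ of them on the interior of $X^+$ such that the projection $\tilde P=Q^\top Q$ satisfies $\|\tilde P-P\|\le\varepsilon$.

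Let $U$ be the union of the $U_\alpha$ over the active leaves, and fix $\theta_0\in U$. Consider the active leaves $\alpha$ with $\theta_0\in U_\alpha$. They are pairwise neighbors. A sufficiently small neighborhood of $\theta_0$ meets the set $U_{\alpha'}$ of no other active leaf, and stays within maximum distance $h$ of their centers. On it, define for the indices of these leaves

$$b_j(\theta)=\frac{\tilde P(\theta)a_j}{|\tilde P(\theta)a_j|},\qquad e_j(\theta)=a_j-b_j(\theta).$$

By (1) and (A1), $\tilde Pa_j$ is within $3\varepsilon$ of the unit vector in (A1), so $|e_j|\le7\varepsilon$. By (A2), $|b_j\pm b_{j'}|\ge3\sigma/2$. The sine of the angle between $b_j$ and $b_{j'}$ equals $|b_j-b_{j'}||b_j+b_{j'}|/2$, which is therefore at least $\sigma$. Lemma 5 gives a map $C(\theta,\cdot)$ on the range of $\tilde P(\theta)$.

Cover $U$ by finitely many such neighborhoods, with maps $C^{(i)}$. Take smooth functions $\chi_i\ge0$, compactly supported in them, whose sum is one on $U$ and at most one everywhere. With $w=Q(\theta)^\top v$, define

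$$M(\theta,v;p)=\tfrac12|v|^2-\sum_i\chi_i(\theta)\,\big\langle z,\ w+C^{(i)}(\theta,w)\big\rangle .$$

Its Hessian in $v$ is within $7Ac_1\varepsilon<1/2$ of the identity. Its gradient is within $7Ac_1\varepsilon$ of $v-(\sum_i\chi_i)Qz$. Hence (R1) and (R2) hold.

Inactive leaves have a single report, so there is nothing to check for them. Let $\alpha$ be active, and let $\theta\in U_\alpha$, $j\in J_\alpha$ and $\eta=\sigma_2/2$. If $|\nabla_vM(\theta,v;p)|<\eta$, then (6) gives

$$|\langle b_j,w\rangle-\langle a_j,z\rangle|\le|v-Qz|+A|e_j|<\sigma_2 .$$

If $|D_j(w)|\ge\sigma_2$, then $\langle a_j,z\rangle-\tau_j$ has the same strict sign for all such $p$. All reports in $S^{T_\alpha}_\eta(\theta,v)$ then agree on whether to include the index $j$. If $|D_j(w)|<\sigma_2$, then Lemma 5 gives

$$\langle Qb_j,\nabla_vM\rangle=\langle Qb_j,v\rangle-\langle z,b_j+e_j\rangle=\langle Qb_j,v\rangle-\langle a_j,z\rangle,$$

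so the term with index $j$ is $1$-readable. Every difference of two reports in $S^{T_\alpha}_\eta(\theta,v)$ is therefore $3$-readable. ∎

For the second correction we need a smooth choice among the plausible reports.

**Lemma 7.** *Let $M$ resolve $T$ over a compact set $U$, with constants $\eta$ and $K$. Put*

$$Z=\{(\theta,v)\in U\times\Omega^k:\ \min_{p\in\Delta}|\nabla_vM(\theta,v;p)|\le\eta/2\}.$$

*There are a constant $K_1$ and a smooth map $N$ from $\mathbb R^l\times\mathbb R^k$ to the convex hull of $T$ with the following property. At every point of $Z$, the functions $\partial_{v_j}N$ and $f-N$, for $f\in S^T_\eta(\theta,v)$, are $K_1$-readable.*

*Proof.* The sets $O_f=\{(\theta,v):f\in S^T_\eta(\theta,v)\}$ are open and cover the compact set $Z$. Take a smooth partition of unity $\{\chi_f\}\cup\{\chi_0\}$ subordinate to these sets and to the complement of $Z$. Put $N=\sum_f\chi_ff+\chi_0f_0$ for any fixed $f_0\in T$.

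Near a point of $Z$, the function $\chi_0$ vanishes, and so does $\chi_{f'}$ for every $f'\notin S^T_\eta(\theta,v)$. Thus, for $f\in S^T_\eta(\theta,v)$,

$$f-N=\sum_{f'\in S^T_\eta}\chi_{f'}(f-f'),\qquad \partial_{v_j}N=\sum_{f'\in S^T_\eta}(\partial_{v_j}\chi_{f'})(f'-f).$$

The differences are $K$-readable, and the coefficients are bounded on $Z$. ∎

The following lemma is the main step. It moves up one level of the tree at the cost of exactly one output.

**Lemma 8.** *Let $l<m$. Suppose that a regular family $M$ of type $(l+1,k)$ resolves $T_\nu$ over $U_\nu$ for all nodes $\nu$ at depth $l+1$. Then some regular family $M'$ of type $(l,k+1)$ does so for all nodes at depth $l$.*

*Proof.* Write $x=x_{l+1}$ and $\lambda=\lambda_l$. Choose common constants $\eta,K$ for the nodes $(\nu,i)$ at depth $l+1$, and let $N_{\nu,i}$ be the maps of Lemma 7.

*Step 1: definition of $M'$.* Fix a smooth function $\pi$ with $\pi(\Omega)\subseteq\Omega$ and $|\pi(u)-u|\le s/4$, such that $\pi(u)=t$ whenever $t\in\mathcal W$ and $|u-t|\le s/8$. We will first choose a small $\mu>0$ and then a small $\rho\in(0,s/100)$. Constants in $O(\cdot)$ depend on neither.

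Let $\varphi$ be smooth and supported in $[-s/4,s/4]$, with $\varphi(u)=u/\rho$ for $|u|\le2\rho$, and with $|\varphi|\le3$ and $\varphi'\ge-50/s$ everywhere. Let $\Phi$ satisfy $\Phi'(u)=u+\kappa\sum_{t\in\mathcal W}\varphi(u-t)$. Then $\Phi''\ge1/2$ and $|\Phi'(u)-u|\le3\kappa$. Moreover, for $t\in\mathcal W$,

$$|u-t|\le2\rho\ \Rightarrow\ \Phi''(u)=1+\kappa/\rho,\qquad\quad |\Phi'(u)-t|\le\kappa\ \Rightarrow\ |u-t|<\rho. \tag{7}$$

For $\nu$ at depth $l$, take a smooth $\chi_\nu:\mathbb R^l\to[0,1]$ that equals one on $U_\nu$ and is supported within maximum distance $(l+1)s$ of $B_\nu$. For each wall $t=t_{\nu,i}$, define the affine function of $p$

$$W_{\nu,i}(\theta,v)=\lambda\big[N_{\nu,i}((\theta,t),v)-N_{\nu,i-1}((\theta,t),v)\big].$$

Since the values of $N$ are convex combinations of reports, $|W_{\nu,i}|\le2\omega$ on $\Delta$. This bound does not depend on $M$, which is why the loss could be fixed in advance. The new family, with outputs $(u,v)$, is

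$$M'=\Phi(u)-xu+\mu M\big((\theta,\pi(u)),v;p\big)+\sum_{\text{walls}}\chi_\nu(\theta)\,\rho\,\gamma\Big(\frac{u-t_{\nu,i}}{\rho}\Big)W_{\nu,i}(\theta,v;p). \tag{8}$$

By (2), each $(\theta,u)$ lies in the support of at most one term of the sum. Take $\mu$ small, and then $\rho$ small. Since $2c_0\omega=\kappa/8$, we have on $\Omega^l\times\Omega^{k+1}\times\Delta$

$$|\partial_uM'-(\Phi'(u)-x)|\le\kappa/4,\qquad |\nabla_vM'-\mu\nabla_vM|=O(\rho)\le\mu\eta/4 . \tag{9}$$

*Step 2: regularity.* The first estimate in (9) gives (R2) for $u$. The second gives (R2) for $v$ once $\rho$ is small.

By (R1) and compactness, the Hessian of $(u,v)\mapsto M((\theta,\pi(u)),v;p)$ dominates $\operatorname{diag}(-C,cI)$ for some $C,c>0$. Take $\mu\le1/(4C)$. The first three terms of (8) then have Hessian at least $\operatorname{diag}(\Phi''-1/4,\ \mu cI)$, which is positive definite.

The sum in (8) contributes only where $|u-t|\le2\rho$ for a wall $t$. Its $uu$ entry is at most $\kappa/(8\rho)$ in absolute value, its $uv$ entries are $O(1)$, and its $vv$ entries are $O(\rho)$. By (7), for small $\rho$, the quadratic form of the full Hessian there is at least

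$$\frac{\kappa}{2\rho}\dot u^2-O(1)\,|\dot u||\dot v|+\frac{\mu c}2|\dot v|^2 .$$

This is positive definite when $\rho$ is small enough, which proves (R1).

*Step 3: readability is preserved.* Put $\eta'=\min\{\kappa/4,\mu\eta/4\}$. Fix a node $\nu$ at depth $l$, a point $\theta\in U_\nu$, and $(u,v)\in\Omega^{k+1}$. Call $p$ *plausible* if the gradient of $M'$ in $(u,v)$ has norm less than $\eta'$. We may assume that a plausible $p$ exists. By (9), every plausible $p$ satisfies

$$|\Phi'(u)-x|\le\kappa/2,\qquad |\nabla_vM((\theta,\pi(u)),v;p)|<\eta/2 . \tag{10}$$

We claim that, up to a vector independent of $p$,

$$\nabla_vM'=(\mu I+\rho\,\Xi)\nabla_vM\quad\text{for a matrix }\Xi\text{ with }\|\Xi\|=O(1).$$

If no term of the sum is supported at $(\theta,u)$, take $\Xi=0$. Otherwise let that term belong to the wall $t=t_{\nu',i'}$, where $\nu'$ may differ from $\nu$. Then $\pi(u)=t$, and $(\theta,t)$ lies in both $U_{(\nu',i')}$ and $U_{(\nu',i'-1)}$. By (10), Lemma 7 applies to both nodes at $((\theta,t),v)$. Each $\partial_{v_j}W_{\nu',i'}$ is therefore $O(1)$-readable from $M$, which proves the claim.

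For small $\rho$, the matrix $\mu I+\rho\,\Xi$ has an inverse of norm at most $2/\mu$. Hence every function readable from $M$ at $((\theta,\pi(u)),v)$ is readable from $M'$, with the constant multiplied by at most $2/\mu$.

*Step 4: $M'$ resolves $T_\nu$.* Let $g_{\nu,i}+\lambda f$ be optimal at a plausible $p$. By (4) and (10), $f$ is optimal in $T_{(\nu,i)}$ at $p$, and

$$\operatorname{dist}(\Phi'(u),I_{\nu,i})\le\kappa/2+2\omega\le\kappa . \tag{11}$$

Thus $\operatorname{dist}(\pi(u),I_{\nu,i})\le4\kappa+s/4\le s$. It follows that $(\theta,\pi(u))\in U_{(\nu,i)}$ and that $f\in S^{T_{(\nu,i)}}_\eta((\theta,\pi(u)),v)$.

Consider two reports that are optimal at plausible points. If they belong to the same child, their difference is $K$-readable from $M$, and Step 3 applies.

Otherwise (11) shows that they belong to consecutive children $(\nu,i)$ and $(\nu,i-1)$, and that $|\Phi'(u)-t|\le\kappa$ for $t=t_{\nu,i}$. By (7), $|u-t|<\rho$. In this range $\pi$ is constant and $\gamma'=1$. As $\chi_\nu(\theta)=1$, we have exactly

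$$\partial_uM'=\Phi'(u)-x+W_{\nu,i}.$$

By (3), the difference of the two reports is

$$(g_{\nu,i}+\lambda f)-(g_{\nu,i-1}+\lambda f')=\partial_uM'+\big(t-\Phi'(u)\big)+\lambda(f-N_{\nu,i})-\lambda(f'-N_{\nu,i-1}).$$

The first term on the right is $1$-readable from $M'$, and the second does not depend on $p$. The last two are readable by Lemma 7 and Step 3. All constants are uniform in $(\theta,u,v)$, which completes the proof. ∎

### F. Undecidability of the Dimension

Combining the two directions gives our main theorem.

**Theorem 1.** *Fix $d\ge13$ and $n\ge d+3$. From a quadratic system $E$ one can compute a nonnegative integer loss matrix $\ell_E$ with $n$ labels such that the following hold.*

1. *If $E$ is solvable, then $\ell_E$ has a calibrated surrogate on a $d$-dimensional cube. This surrogate is smooth and strongly convex, takes values in $[0,1]$, and satisfies $R_{\ell_E}(\psi(u),p)\le S\sqrt{R_L(u,p)}$ for some constant $S$.*
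2. *If $E$ is not solvable, then $\operatorname{CCdim}(\ell_E)>d$.*

*Consequently, no algorithm decides whether an integer loss matrix with $n$ labels has convex calibration dimension at most $d$.*

*Proof.* Suppose that $E$ is solvable. Lemma 6, followed by $m$ applications of Lemma 8, gives a regular family of type $(0,d)$ that resolves $\ell_E$. Evaluate it at the vertices of $\Delta$ to obtain $L_1,\dots,L_n$. A common shift and rescaling puts their values in $[0,1]$. Lemma 4 gives the regret bound, which implies calibration.

The second statement follows from Lemmas 1 and 3. The last follows from Fact 1. ∎

Some authors require surrogates to be defined on all of $\mathbb R^d$. The undecidability is unaffected. Applying (5) with $\mathcal C_0=\Omega^d$ and using the link $u\mapsto\psi(\bar u)$ extends our surrogate to $\mathbb R^d$ and preserves its regret bound.

## IV. Applications

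We apply Theorem 1 to lower-bound methods in Section IV-A and to excess risk bounds in Section IV-B. The values $d\ge13$ and $n\ge d+3$ remain fixed.

### A. No Lower-Bound Method Is Complete

Even without a decision procedure, one might hope that every true lower bound has a finite certificate, such as the distribution used in the feasible subspace bound of [3]. This also fails.

**Theorem 2.** *Let $\mathcal S$ be a recursively enumerable set of integer loss matrices with $n$ labels, all of which have $\operatorname{CCdim}>d$. Then infinitely many of the matrices $\ell_E$ have $\operatorname{CCdim}>d$ and lie outside $\mathcal S$.*

*Proof.* Otherwise add the finitely many exceptions to $\mathcal S$. By Theorem 1, $E$ is unsolvable exactly when $\ell_E\in\mathcal S$. Enumerating $\mathcal S$ while searching for a solution of $E$ then decides solvability, contrary to Fact 1. ∎

*Example 1* (Computable bounds). Given any computable lower bound on $\operatorname{CCdim}$, let $\mathcal S$ consist of the 16-label matrices on which it exceeds 13. The bound fails to be tight on infinitely many losses with 16 labels.

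*Example 2* (Formal proofs). Assume that ZFC is consistent, and take $n=16$ and $d=13$. Let $\mathcal S$ consist of the $\ell_E$ for which ZFC proves $\operatorname{CCdim}(\ell_E)>13$. These statements are all true, because a solution of $E$ would give a proof of the opposite through Theorem 1. Hence some loss with 16 labels needs at least 14 outputs, although ZFC cannot prove that it does.

### B. The Cost in Convergence Rate of Saving Two Outputs

A bound $R_\ell\le S\,R_L^{\,a}$ with $0<a\le1$ passes to population excess risks by Jensen's inequality. It converts a rate of convergence for the surrogate into a rate for the target [1], [19]. To make the constant meaningful, we consider surrogates with values in $[0,1]$.

In dimension $n-1$ there is always an explicit bound. Let $u$ range over probability vectors, let $L_y(u)$ be half the squared distance from $u$ to the $y$-th unit vector, and let $\psi(u)$ be optimal at $u$. The Cauchy–Schwarz inequality gives

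$$R_\ell(\psi(u),p)\le\ell_{\max}\sqrt{2n\,R_L(u,p)},$$

where $\ell_{\max}$ is the largest entry of the matrix. The next theorem shows that no comparable estimate exists in dimension $n-3$. Let $|\ell|$ denote the bit length of $\ell$.

**Theorem 3.** *Let $\mathcal L$ be the class of integer loss matrices with $n$ labels that have a $[0,1]$-valued convex surrogate of dimension $d$ with a square-root regret bound. There is no computable $F:\mathbb N\to\mathbb N_{\ge1}$ such that every $\ell\in\mathcal L$ has a $[0,1]$-valued convex surrogate of dimension $d$ satisfying*

$$R_\ell(\psi(u),p)\le F(|\ell|)\,R_L(u,p)^{1/F(|\ell|)}\quad\text{for all }u\text{ and }p .$$

*Proof.* Suppose that $F$ exists. Given $E$, compute $\ell_E$, $\zeta_E$, $F_E=F(|\ell_E|)$ and $\delta=(\zeta_E/F_E)^{F_E}$. Compute also a $\delta/8$-net $p_1,\dots,p_J$ of the probability vectors in the $\ell_1$ norm.

For points $u_1,\dots,u_J\in\mathbb R^d$ and numbers $c_{jy}\in[0,1]$, define convex functions on $\operatorname{conv}\{u_j\}$ by

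$$\hat L_y(u)=\min\Big\{\sum_jw_jc_{jy}:\ w_j\ge0,\ \sum_jw_j=1,\ \sum_jw_ju_j=u\Big\}.$$

Consider the following sentence: there exist $u_j$ and $c_{jy}$ such that, for every $u\in\operatorname{conv}\{u_j\}$, some report $r$ satisfies

$$R_{\hat L}(u,p)\le\delta/2\ \Longrightarrow\ R_{\ell_E}(r,p)\le\zeta_E\qquad\text{for all }p\in\Delta_0 .$$

This is a first-order sentence over the reals. If it is true, then $\hat L$ is $(\zeta_E,\delta/2)$-calibrated for a suitable link, so $E$ is solvable by Lemma 3.

Conversely, let $E$ be solvable. Then $\ell_E\in\mathcal L$ by Theorem 1, so our assumption gives a $[0,1]$-valued surrogate $L$ that is $(\zeta_E,\delta)$-calibrated. Choose $u_j$ with $R_L(u_j,p_j)\le\delta/4$, and put $c_{jy}=L_y(u_j)$. Every $p$ has $R_L(u_j,p)\le\delta/2$ for some $j$. By convexity, $\hat L\ge L$, with equality at the points $u_j$. Therefore $R_L\le R_{\hat L}+\delta/2$, and the sentence is true.

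Fact 2 now decides whether $E$ is solvable, contrary to Fact 1. ∎

## V. Conclusions and Future Work

We proved that the convex calibration dimension cannot be computed from the loss matrix, even with 16 labels. The lower bound extracts a vector bundle embedding from the gradients of an arbitrary calibrated convex surrogate. The upper bound converts such an embedding into an exactly calibrated surrogate of the same dimension. It follows that no checkable lower-bound method is complete, and that consistency in a given dimension comes with no computable guarantee on the rate for bounded surrogates.

Several questions remain. The smallest dimension at which the problem is undecidable is unknown, and we do not expect 13 to be optimal. Our surrogates are smooth, so the corresponding questions for polyhedral surrogates and for linear regret bounds are not settled here. It would also be useful to identify broad classes of structured losses on which the dimension can be computed.
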